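\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\tO}{\widetilde O}
\newcommand{\tY}{\widetilde Y}
\newcommand{\tS}{\widetilde S}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title[Banded Toeplitz matrices of random signs]{The probability that a banded Toeplitz matrix of random signs is well conditioned}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fill the main diagonal of a Toeplitz matrix, $r$ diagonals below it and $s$ diagonals above it with independent uniform signs, and put $m=r+s$. We prove that the probability that the condition number stays bounded as the dimension grows is
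\[
(2\pi v_*m)^{-1/2}\exp\bigl(-(r-s)^2/(8v_*m)\bigr)+o(m^{-1/2})
\]
as $m\to\infty$, where $v_*\approx0.139$ is an explicit integral. In particular, even a symmetric band is well conditioned only with probability about $1.07/\sqrt m$. The result follows from a local limit theorem for the number of zeros of a random Littlewood polynomial in the unit disk. To reach a single value of this count with discrete coefficients, we perturb the polynomial by a random integer-valued noise and then remove the noise by analytic continuation in its intensity.
\end{abstract}
\maketitle

\section{Introduction}

Banded Toeplitz matrices represent finite convolution filters and difference schemes with constant coefficients. The accuracy with which the corresponding linear systems can be solved is governed by the {\it condition number} $\kappa(A)=\|A\|\,\|A^{-1}\|$, the ratio of the extreme singular values. We ask how likely a random matrix of this kind is to have a bounded condition number.

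Let $r,s\ge0$ be integers, let $m=r+s$, and let $\xi_0,\dots,\xi_m$ be independent, with $\P(\xi_j=1)=\P(\xi_j=-1)=1/2$. Put $\xi_j=0$ for all other $j$, and define
\[
T_N=(\xi_{r+j-i})_{i,j=1}^N,\qquad G_m(z)=\sum_{j=0}^m\xi_jz^j .
\]
Thus $G_m$ is a random {\it Littlewood polynomial} and $z^{-r}G_m(z)$ is the {\it symbol} of $T_N$. As in \cite{AB}, a polynomial has {\it type} $(k,k',k'')$ if it has $k$ zeros inside, $k'$ zeros on and $k''$ zeros outside the unit circle. Two classical facts connect the type with the conditioning \cite[Chapter 3 and Theorem 4.1]{BG}.
\begin{itemize}
\item[(A)] We have $\limsup_N\|T_N^{-1}\|<\infty$ if and only if the symbol has no zero on the unit circle and has winding number zero, that is, if and only if $G_m$ has type $(r,0,s)$.
\item[(B)] If $G_m$ has type $(k,0,m-k)$ with $k\ne r$, then $\|T_N^{-1}\|$ grows at least exponentially in $N$.
\end{itemize}

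Manrique \cite{M} raised the question of the typical conditioning of $T_N$ for a class of coefficients that includes random signs. By (A), answering it means finding the probability that the number of zeros in the disk takes {\it one prescribed value}. Littlewood polynomials with a prescribed number of such zeros were studied by Borwein, Choi, Ferguson and Jankauskas \cite{BCFJ}. Yakir \cite{Y} proved that the number is within $m^{9/10}$ of $m/2$ with probability tending to one, and \cite{M} treats more general coefficients. The zeros nearest to the circle are described in \cite{KS,CNYZ}.

At the level of fluctuations, Buckley and Feldheim \cite{BF} obtained the variance and a central limit theorem for the winding of stationary Gaussian processes. Kawada \cite{Ka} recently studied the fluctuations of the number of zeros in the disk and their dependence on the coefficient law. A similar dependence is known for real zeros of trigonometric polynomials \cite{DNN}. We claim no priority for statements on the scale $\sqrt m$, and prove the one we need for completeness. Such statements do not determine the probability of a single value. They would allow, for example, the count to avoid a residue class altogether.

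Our contribution is a {\it local} limit theorem for random signs. We know of no earlier one. The difficulty is that a Littlewood polynomial cannot be perturbed slightly. Changing one sign moves $G_m$ by $2$ on the whole circle, and one expects about $\sqrt m$ zeros to cross the circle as a result. We proceed in three steps.
\begin{enumerate}
\item The count is written as a sum of signs of linear forms. After Cauchy--Schwarz, its exponential is approximated by a function of low degree in these forms.
\item We add random shifts of finitely many integer polynomials, each extremely small on a part of the circle. Further applications of Cauchy--Schwarz then remove the whole circle except one short arc. On that arc, arithmetic does not prevent us from adding Gaussian noise.
\item The expectation of a function of low degree is analytic in the intensity of either noise, with a controlled bound. Smallness at positive intensity therefore passes to intensity zero.
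\end{enumerate}
The use of Cauchy--Schwarz in (2) is the argument of Babai, Nisan and Szegedy \cite{BNS}, and the polynomials in (1) are of the kind constructed in \cite{KLS}. Integer polynomials that are small on a set of frequencies are a classical tool; see \cite{KS,BSW} for related uses. Step (3) is in the spirit of the reverse heat flow \cite{EPRSY} and of the polynomial method \cite{CGTV}.

Section \ref{sec:main} states the result on condition numbers. Section \ref{sec:zeros} states the local limit theorem and reduces it to three lemmas. Section \ref{sec:ball} develops the continuation argument and derives small ball and moment estimates. Section \ref{sec:char} bounds the characteristic function away from the origin, and Section \ref{sec:gauss} evaluates it near the origin.

\section{Main Results}\label{sec:main}

Let $\varrho(u)=\sin u/u$ and
\begin{equation}\label{eq:v}
v_*=\frac1{2\pi}\int_{\R}\frac{\varrho(u)^2\varrho'(u)^2}{1-\varrho(u)^2}\,du\approx0.139 .
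\end{equation}
Throughout the paper, the coefficients $\xi_0,\dots,\xi_m$ are independent uniform signs.

\begin{theorem}\label{thm:main}
As $m\to\infty$, uniformly over $r,s\ge0$ with $r+s=m$,
\[
\P\Bigl(\limsup_{N\to\infty}\kappa(T_N)<\infty\Bigr)
=\frac1{\sqrt{2\pi v_*m}}\exp\Bigl(-\frac{(r-s)^2}{8v_*m}\Bigr)+o(m^{-1/2}).
\]
With probability $1-o(1)$, again uniformly, $\kappa(T_N)$ grows at least exponentially in $N$.
\end{theorem}

\begin{remark}
Theorem 2.1 of \cite{M} asserts that, for $r=s$, the matrices are well conditioned with probability bounded away from zero. For random signs this is not correct. The proof there uses an error $m^{-1/10}$ in the number of zeros, whereas the estimate it quotes gives $m^{9/10}$. The asymmetry of the band does matter, but on the scale $|r-s|\asymp\sqrt m$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We have $1\le\|T_N\|\le m+1$. The first claim is therefore (A) together with Theorem \ref{thm:llt} below, at $k=r$. For the second, sum that theorem over $k\neq r$ with $|k-m/2|\le H\sqrt m$, apply (B), and let $H\to\infty$ after $m\to\infty$.
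\end{proof}

\section{Number of zeros of a Littlewood polynomial inside the unit circle}\label{sec:zeros}

\begin{theorem}\label{thm:llt}
As $m\to\infty$, uniformly in $0\le k\le m$,
\[
\P\bigl(G_m\text{ has type }(k,0,m-k)\bigr)
=\frac1{\sqrt{2\pi v_*m}}\exp\Bigl(-\frac{(k-m/2)^2}{2v_*m}\Bigr)+o(m^{-1/2}).
\]
\end{theorem}

Fix a small absolute constant $\beta\le0.02$, put $\gamma=\beta/10$, and then fix $\delta>0$ sufficiently small in terms of $\gamma$. Set
\[
n=\lceil m/2\rceil,\qquad L=n^\delta .
\]
We always take $n$ large. Constants denoted $C$ do not depend on $\delta$. Constants denoted $c$, and those implicit in $O(\cdot)$, may depend on it. We write $A\prec B$, or $B\succ A$, if $A\le L^CB$. Such losses are smaller than every power of $n$ fixed before $\delta$. A finite set in $(0,\pi)$ is {\it spread} if every interval of length $1/n$ contains $\prec1$ of its points. The letter $\zeta$, with any decoration, denotes independent standard Gaussian variables.

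\subsection*{A sum of signs}
For $1\le j<n$ put $x_j=\xi_{n+j}$. Let $J$ be the set of these $j$ with $\xi_{n-j}=-x_j$, and let $J'$ be the set of the others. Then $e^{-in\theta}G_m(e^{i\theta})=2\sqrt n\,(X(\theta)+iY(\theta))$, where
\[
X(\theta)=\frac1{\sqrt n}\sum_{j\in J'}x_j\cos j\theta+X_0(\theta),\qquad
Y(\theta)=\frac1{\sqrt n}\sum_{j\in J}x_j\sin j\theta+Y_0(\theta).
\]
The cosine polynomial $X_0$ and the sine polynomial $Y_0$ depend only on $\xi_0,\xi_n,\xi_{2n}$, and their $l$th derivatives are $O(n^{l-1/2})$. We fix these three coefficients. The set $J$ is uniformly distributed. Given $J$, the $x_j$ are independent uniform signs, so $X$ and $Y$ are independent.

Let $\Theta_X$ be the set of zeros of $X$ in $(0,\pi)$. For $\theta\in\Theta_X$, put $\epsilon_\theta=1$ if $X$ passes from positive to negative values, $\epsilon_\theta=-1$ in the opposite case, and $\epsilon_\theta=0$ if it does not change sign. Let $\Omega=\{X(0)X(\pi)\ne0\}$. The polynomial $G_m$ has no zero on the unit circle exactly when $\Omega$ holds and $Y$ does not vanish on $\Theta_X$. In that case the argument principle, applied by counting crossings of the imaginary axis, shows that it has $n+S$ zeros in the disk, where
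\[
S=\sum_{\theta\in\Theta_X}\epsilon_\theta\sgn Y(\theta).
\]
We will work with a slightly blurred version,
\[
\tY_\theta=Y(\theta)+n^{-3}\zeta_\theta,\qquad \tS=\sum_{\theta\in\Theta_X}\epsilon_\theta\sgn\tY_\theta .
\]

\subsection*{Classes of frequencies}
Put $\theta_0=\arccos(1/4)$, $\varepsilon_0=e^{-50/\delta}$ and $Q_0=\lceil100/\varepsilon_0\rceil$. A {\it class} is a set
\[
\{\theta\in(0,\pi):|4\cos q\theta-1|\le\varepsilon_0\},\qquad q=2^aq',\quad 1\le q'\le2Q_0^2,\quad 1\le2^a\le n/L,
\]
with $a,q'$ integers. There are $O(\log n)$ classes, and they lie at distance at least $cL/n$ from $0$ and $\pi$. The class with $q=1$ is an arc $E$ around $\theta_0$, of length at least $2\pi/Q_0$.

Call $\theta$ {\it exceptional} if it belongs to no class. Exceptional points lie in $O(1)$ intervals of length $O(L/n)$. Indeed, by Dirichlet's theorem there is $q_0\le Q_0$ such that the distance from $q_0\theta/2\pi$ to $\Z$ is at most $1/Q_0$. If this distance is at least $L/n$, multiplication by some $2^a\le n/L$ brings it into $[1/(2Q_0),1/Q_0]$. One of the first $2Q_0$ multiples of $2^aq_0\theta$ then falls in $E$ modulo $2\pi$.

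Lemma \ref{lem:int} will specify an arc $E_0\subset E$ around $\theta_0$ that depends only on $\delta$.

\subsection*{Regular configurations}
A real vector $\tau=(\tau_\theta)$ is {\it $D$-sparse} if it has at most $D$ nonzero entries, all of modulus at most $n^4$. We associate with it
\begin{equation}\label{eq:f}
f_j=\frac1{\sqrt n}\sum_\theta\tau_\theta\sin j\theta,\qquad
\En(\tau)=\sum_{n/4\le j\le3n/4}\sin^2f_j .
\end{equation}
We call $J$ {\it regular} if the following hold.
\begin{itemize}
\item[(J1)] We have $|J\cap[1,n/4)|\ge n/10$. For $l=0,1,2$ and all $\theta$, the sums of $(j/n)^le^{ij\theta}$ over $J$ and over $J'$ differ by at most $\sqrt n\log n$.
\item[(J2)] For $1\le D\le n$ and all $D$-sparse $\tau$, with arbitrary frequencies in $[0,\pi]$,
\[
\sum_{j\in J\cap[n/4,3n/4]}\sin^2f_j\ge\tfrac14\En(\tau)-40D\log n .
\]
The same holds for $J'$ when $\sin j\theta$ is replaced by $\cos j\theta$ in \eqref{eq:f}.
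\end{itemize}
Let $I=[n^{-3/4},\pi-n^{-3/4}]$. By (J1), the covariance functions $K_X,K_Y$ of $X,Y$ both equal
\begin{equation}\label{eq:cov}
\tfrac14\varrho(n(\theta-\theta'))+o(1)\qquad\text{uniformly on }I^2 .
\end{equation}
This remains valid after applying $n^{-1}\partial_\theta$, $n^{-1}\partial_{\theta'}$, or both. We call $X$ {\it regular} if the following hold.
\begin{itemize}
\item[(X1)] The set $\Theta_X$ is spread.
\item[(X2)] There is a set $\Theta_0\subset E_0$ of simple zeros of $X$, with $|\Theta_0|\succ n$ and mutual distances at least $L/n$, each at distance at least $1/(Ln)$ from all other real zeros.
\end{itemize}

In the next three lemmas, apart from the first assertion, a regular $J$ is fixed. All estimates are uniform in $J$.

\begin{lemma}\label{lem:reg}
The set $J$ is regular with probability $1-O(n^{-2})$. Given a regular $J$, the function $X$ is regular with probability $1-O(1/n)$. For nonexceptional $\theta$,
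\begin{equation}\label{eq:ball}
\sup_y\P\bigl(|Y(\theta)-y|\le n^{-5/2}\bigr)\prec n^{-5/2},
\end{equation}
and the same holds for $X(\theta)$.
\end{lemma}

\begin{lemma}\label{lem:high}
Let $X$ be regular. Let $\iota$ be either $1$ or the indicator of $\{|\tY_\theta|\le n^{-5/2}\}$ for one exceptional $\theta\in\Theta_X$. Then
\[
\bigl|\E[\iota\,e^{it\tS}\mid X]\bigr|\le n^{-3}\qquad\text{for }n^{-1/2+\gamma}\le|t|\le\pi/2 .
\]
\end{lemma}

\begin{lemma}\label{lem:low}
There is a number $v=(v_*+o(1))m$, not depending on $X$, such that
\[
\E\Bigl[\one_{\{X\text{ regular}\}}\bigl|\E[e^{it\tS}\mid X]-e^{-vt^2/2}\bigr|\Bigr]\le n^{-2\gamma}\qquad\text{for }|t|\le n^{-1/2+\gamma}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:llt}]
By Lemma \ref{lem:reg}, we may fix a regular $J$ and discard irregular $X$. Put $l=k-n$. On $\Omega$, the integer $\tS$ is even exactly when $X(0)X(\pi)>0$. Let $\Omega_l\subset\Omega$ be the event, determined by $X$, that its parity is that of $l$. By (J1) and the central limit theorem, $X(0)$ and $X(\pi)$ converge to independent centered Gaussians. Hence $\P(\Omega_l)=1/2+o(1)$. On $\Omega_l$,
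\[
\P(\tS=l\mid X)=\frac1\pi\int_{-\pi/2}^{\pi/2}e^{-itl}\,\E[e^{it\tS}\mid X]\,dt .
\]
Lemmas \ref{lem:high} and \ref{lem:low} give
\[
\P(\Omega,\ \tS=l)=2\P(\Omega_l)\frac{e^{-l^2/(2v)}}{\sqrt{2\pi v}}+o(n^{-1/2}),
\]
which is the claimed expression.

It remains to remove the blurring. We may assume that all $|\zeta_\theta|<\sqrt n$. By \eqref{eq:ball}, at a cost $O(1/n)$ we may also assume that $|\tY_\theta|>n^{-5/2}$ at all nonexceptional zeros. The event in the theorem can then differ from $\Omega\cap\{\tS=l\}$ only if $\Omega$ holds, $|\tS-l|\prec1$, and $|\tY_\theta|\le n^{-5/2}$ at one of the $\prec1$ exceptional zeros $\theta$.

On $\Omega$ we have $|X(0)|,|X(\pi)|\ge1/(2\sqrt n)$. Also $X'(0)=X'(\pi)=0$ and $X''=O(n^{5/2})$. Thus $\theta$ is at distance at least $cn^{-3/2}$ from $0$ and $\pi$. It follows that at least $cn$ coefficients of the linear form $Y(\theta)$ exceed $cn^{-2}$ in modulus. This is immediate if the distance is below $1/n$, and otherwise (J1) gives $\sum_J\sin^2j\theta\ge cn$. The Erd\H{o}s--Littlewood--Offord inequality now gives $\E[\iota\mid X]=O(n^{-1/2})$ for the corresponding indicator $\iota$. By Fourier inversion and Lemma \ref{lem:high},
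\[
\sup_{l'}\P(\iota=1,\ \tS=l'\mid X)=O(n^{-1+\gamma}).
\]
Summing over the $\prec1$ relevant pairs $(\theta,l')$ gives $o(n^{-1/2})$.
\end{proof}

\section{Small ball probability and moments}\label{sec:ball}

We use two standard estimates. The large sieve \cite{Mo} gives, for a spread set $\Theta$,
\begin{equation}\label{eq:sieve}
\sum_{\theta\in\Theta}\Bigl|\sum_{j\le2n}c_je^{ij\theta}\Bigr|^2\prec n\sum_j|c_j|^2 ,
\end{equation}
together with the dual inequality. Next, let $F$ be smooth on a cube $[-1,1]^d$, with $|\nabla F|\le\Lambda$ and $\sum_j\sup|\partial_j^2F|^2\le\Lambda^2$. Its discrete gradient is then at most $C\Lambda$ at each vertex, so for uniform signs \cite[Chapter 5]{BLM}
\begin{equation}\label{eq:conc}
\P(|F-\E F|\ge u)\le2\exp\bigl(-u^2/(C\Lambda^2)\bigr).
\end{equation}
By \eqref{eq:sieve}, this applies to
\begin{equation}\label{eq:smooth}
F=\sum_{\theta\in\Theta}\phi_\theta(Y(\theta))\quad\text{with}\quad\Lambda\prec\sqrt n\,\max_\theta\bigl(\|\phi_\theta'\|_\infty+\|\phi_\theta''\|_\infty\bigr).
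\end{equation}
It applies in the same way to sums of smooth functions of $(X(\theta),X'(\theta)/n)$.

The following lemma is what allows us to remove a noise.

\begin{lemma}\label{lem:two}
Let $h$ be entire, with $|h|\le M$ on the disk $|\lambda|\le R$ and $|h|\le M_0$ on the interval $[\omega^2R,R]$, where $0<\omega<1$. Then $|h(0)|\le M_0(1+M/M_0)^{2\omega}$.
\end{lemma}

\begin{proof}
In the disk slit along this interval, the circle has harmonic measure $\frac4\pi\arctan\omega\le2\omega$ at the origin \cite{GM}. Apply the maximum principle to $\log|h|$.
\end{proof}

A {\it filter} is a Laurent polynomial $\Delta$ with integer coefficients that is invariant under $z\mapsto1/z$. We write $\Delta(\theta)$ for its real value at $z=e^{i\theta}$, and $|\Delta|_1$ for the sum of the moduli of its coefficients.

\begin{lemma}\label{lem:int}
{\rm(a)} For each integer $0\le b\le8\log n$ there is a filter $\Delta^{(b)}$ of degree at most $\log^3n$, with $|\Delta^{(b)}|_1\prec1$ and $|\Delta^{(b)}-2^{-b}|\le n^{-19}$ on $E$.

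{\rm(b)} There are sets $O_1,\dots,O_d$ covering $[0,\pi]\setminus E$ and an arc $E_0\subset E$ around $\theta_0$, all depending only on $\delta$, and filters $\Delta_1,\dots,\Delta_d$ of degree $O(\log n)$, such that
\[
|\Delta_p|_1\le L,\qquad|\Delta_p|\le n^{-20}\text{ on }O_p,\qquad|\Delta_p|\ge1/L\text{ on }E_0 .
\]
\end{lemma}

\begin{proof}
(a) Let $P=(1-2z-2z^{-1})^k$ with $k=\lfloor\frac\delta2\log n\rfloor$. Then $|P|_1\le L$, and $|P|\le n^{-20}$ on $E$. Since $P\equiv1$ modulo $2$, the polynomial $((1-P)/2)^b$ is a filter. Write it as $2^{-b}+PU$, and replace each coefficient of $U$ by its fractional part. The result is still a filter and has the required properties.

(b) For a filter $P$ with $P(\theta_0)\ne0$, put $B_P=\max(2,|P|_1,2/|P(\theta_0)|)$. We claim that each $\theta\in[0,\pi]\setminus\{\theta_0\}$ admits such a $P$ with $|P(\theta)|<B_P^{-25/\delta}$.

Suppose first that $\theta_0\equiv a\theta$ modulo $2\pi$ for an integer $a$. Then $a\ne\pm1$, and $P=2z^a+2z^{-a}-1$ vanishes at $\theta$. It does not vanish at $\theta_0$, because $e^{i\theta_0}$ is not an algebraic integer and hence not a root of unity.

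Otherwise, the closed subgroup of $(\R/2\pi\Z)^2$ generated by $(\theta,\theta_0)$ contains a point $(0,y)$ with $y\ne0$. If it did not, it would be the graph of a continuous character of a closed subgroup of the circle, and such a character is multiplication by an integer. Passing to a multiple, we may assume that $\cos y<0$. So there are integers $q$ with $q\theta$ arbitrarily close to $0$ and $\cos q\theta_0<0$. Then $P=2-z^q-z^{-q}$ has $B_P=4$, which proves the claim.

By compactness, finitely many open sets $O_p=\{|P_p|<B_{P_p}^{-25/\delta}\}$ cover the closure of $[0,\pi]\setminus E$. Choose $E_0$ so that $|P_p|\ge|P_p(\theta_0)|/2$ on it for all $p$. Let $\Delta_p$ be $P_p$ raised to the power $\lfloor\delta\log n/\log B_{P_p}\rfloor$.
\end{proof}

\subsection*{Functions of low degree}
Fix a regular $J$ and a finite set $\Theta\subset(0,\pi)$. Let $V=(V_\theta)_{\theta\in\Theta}$ be the vector $(\tY_\theta)$, from which a fixed set of terms with $j<n/4$ may have been deleted. Lemmas \ref{lem:transfer} and \ref{lem:mom} hold equally for $X$ in place of $Y$, with the same proofs.

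We say that $F:\R^\Theta\to\mathbb C$ has {\it degree at most $D$}, where $1\le D\le n$, if it is a linear combination of products $\prod_{\theta\in\Theta'}\phi_\theta(y_\theta)$ with $|\Theta'|\le D$ and $\|\phi_\theta\|_{L^1}\le n$, and the moduli of the coefficients sum to at most $n^D$.

Averaging a factor over the blurring $n^{-3}\zeta_\theta$ gives a Fourier integral of total mass at most $n^4$. The frequencies beyond $n^4$ carry mass at most $n^4e^{-n^2/2}$. Consequently there is a complex measure $\mu_F$ on $D$-sparse vectors, of total variation at most $n^{5D}$, such that
\begin{equation}\label{eq:rep}
\E F(V+y)=\int\chi(\tau)e^{i\langle\tau,y\rangle}\,d\mu_F(\tau)+O(e^{-n})
\end{equation}
uniformly in $y\in\R^\Theta$. Here $\chi(\tau)=\prod_j\cos f_j$, the product being over the indices of $J$ that were not deleted. By (J2),
\begin{equation}\label{eq:chi}
|\chi(\tau)|\le n^{20D}e^{-\En(\tau)/8}.
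\end{equation}

Fix a smooth $w\ge0$, supported in $(1/3,2/3)$, with integral one. Put $\widehat w(u)=\int w(y)e^{iuy}dy$ and $\Psi=\operatorname{Re}\widehat w$. Given nonexceptional {\it centers} $\varphi$ at mutual distances at least $L/n$, define the {\it cell noise} $\Gamma$ by
\[
\Gamma_\theta=\Psi(u)\bigl(\zeta'_\varphi+u\zeta''_\varphi\bigr)\qquad\text{if }u=n(\theta-\varphi)\text{ satisfies }|u|<L/2,
\]
and $\Gamma_\theta=0$ if there is no such center. Different cells receive independent noises, and $\Gamma_\varphi=\zeta'_\varphi$.

\begin{lemma}\label{lem:transfer}
There is $a_0=L^{-C}$ with the following property. Let $\Theta$ lie in one class, let $F$ have degree at most $D\le n^{0.499}$, let $0<\omega<1$ and let $M_0\ge e^{-\sqrt n}$. If $|\E F(V+a\Gamma)|\le M_0$ for $\omega a_0\le a\le a_0$, then
\[
|\E F(V)|\le3M_0\bigl(1+n^{CD}/M_0\bigr)^{2\omega}.
\]
\end{lemma}

\begin{proof}
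Let $\tau$ be $D$-sparse and put $Q(\tau)=\Var\langle\tau,\Gamma\rangle$. The main point is that
\begin{equation}\label{eq:dom}
\min(Q(\tau),n/D)\prec\En(\tau)+1 .
\end{equation}
Let $q$ define the class. Given $j$, take the least $b\ge0$ with $2^{-b}|f_j|\le1$. Since $|f_j|\le n^5$, Lemma \ref{lem:int}(a) applies. If $c_l$ are the coefficients of $\Delta^{(b)}$, then $\sum_lc_lf_{j+ql}=2^{-b}f_j+O(n^{-10})$. The $c_l$ are integers and $|\sin|$ is subadditive, so
\[
\min(1,f_j^2)\prec\sum_{|l|\le\log^3n}\sin^2f_{j+ql}+n^{-10}.
\]
As $q\log^3n=o(n)$, summation gives
\begin{equation}\label{eq:cramer}
\sum_{n/3\le j\le2n/3}\min(1,f_j^2)\prec\En(\tau)+1 .
\end{equation}

Write $wf$ for the sequence $w(j/n)f_j$. At each center, Poisson summation and the rapid decay of $\widehat w$ give
\[
\frac{2i}{\sqrt n}\sum_j(wf)_je^{-ij\varphi}=\sum_{n|\theta-\varphi|<L/2}\tau_\theta\,\widehat w(n(\theta-\varphi))+O(n^{-10}).
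\]
The same holds for $w'$, whose transform has imaginary part $-u\Psi(u)$. Hence \eqref{eq:sieve} yields $Q(\tau)\prec\|wf\|_2^2+\|w'f\|_2^2+1$.

Poisson summation also shows that the Fourier series of $wf$ is $O(n^{-10})$ outside a set of measure $O(DL/n)$. By Cauchy--Schwarz, $\|wf\|_\infty^2\prec(D/n)\|wf\|_2^2+1$. The left side of \eqref{eq:cramer} is therefore at least
\[
c\,\frac{\|wf\|_2^2}{1+\|wf\|_\infty^2}\succ\min(\|wf\|_2^2,n/D).
\]
The same is true for $w'f$, and \eqref{eq:dom} follows.

By \eqref{eq:chi} and \eqref{eq:dom}, $|\chi|\le n^{21D}\exp(-a_0^2\min(Q,n/D))$ for a suitable $a_0=L^{-C}$. The entire function
\[
h(\lambda)=\int_{Q(\tau)\le n/D}\chi(\tau)e^{-\lambda Q(\tau)/2}\,d\mu_F(\tau)
\]
is thus bounded by $n^{26D}$ for $|\lambda|\le a_0^2$. By \eqref{eq:rep}, for real $a\ge0$ the number $h(a^2)$ differs from $\E F(V+a\Gamma)$ by at most $n^{26D}e^{-a_0^2n/D}+O(e^{-n})\le e^{-\sqrt n}$. Apply Lemma \ref{lem:two}.
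\end{proof}

For a function $\psi$ on $\R$, write $\psi^{[a]}(y)=\E\psi(y+a\zeta)$.

\begin{lemma}\label{lem:mom}
Let $\Theta$ be spread, $\|\psi_\theta\|_\infty\prec1$ and $\sum_\theta\|\psi_\theta\|_{L^1}\prec\mu\le n$, with $\psi_\theta$ real. For even $p\le n^{0.498}$,
\[
\Bigl\|\sum_{\theta\in\Theta}\psi_\theta(V_\theta)\Bigr\|_p\prec\sqrt{p\mu}+p+\mathcal M,\qquad
\mathcal M=\sup\Bigl\|\sum_{\theta\in\Theta'}\psi^{[a]}_\theta(V_\theta)\Bigr\|_p,
\]
where the supremum is over $\Theta'\subset\Theta$ and $a_0/\log n\le a\le1$. Moreover, $\mathcal M\prec\mu$.
\end{lemma}

\begin{proof}
The exceptional points contribute $\prec1$. Divide the others into $\prec1$ sets $\Theta'$, each contained in one class and having mutual distances at least $L/n$. It suffices to treat one of them. Take its points as centers, so that the $\Gamma_\theta$ are independent standard Gaussians. Given $V$, the variables $\psi_\theta(V_\theta+a\Gamma_\theta)$ are independent, with total variance $\prec\mu/a\prec\mu$. By Bernstein's inequality, the $L^p$ norm of their sum is $\prec\sqrt{p\mu}+p+\mathcal M$.

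The function $(\sum_{\Theta'}\psi_\theta)^p$ has degree at most $2p$. Lemma \ref{lem:transfer}, with $\omega=1/\log n$ and $M_0\ge1$, removes the noise at the cost of a factor $e^{Cp}$. The last assertion follows from $|\psi^{[a]}|\le\|\psi\|_{L^1}/a$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:reg}]
Hoeffding's inequality and a net in $\theta$ give (J1). For (J2), use $(1+e^{-y})/2\le e^{-y/4}$ on $[0,1]$. For fixed $\tau$, it shows that the sum in (J2) is below $\En(\tau)/4-u$ with probability at most $e^{-u}$. Rounding the frequencies and entries of $\tau$ to precision $n^{-10}$ changes both sums by at most $1$ and leaves at most $n^{30D}$ possibilities. A union bound proves (J2).

For \eqref{eq:ball}, apply Lemma \ref{lem:transfer} to the indicator of an interval of length $4n^{-5/2}$, with the single center $\theta$, $D=1$, $\omega=1/\log n$ and $M_0=L^Cn^{-5/2}$. This gives the bound for $\tY_\theta$. It passes to $Y(\theta)$ because the independent blurring is at most $n^{-5/2}$ with probability at least $1/2$.

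Choose at most $n$ nonexceptional points that are $O(L/n)$-dense in $[0,\pi]$. By \eqref{eq:ball} for $X$, with probability $1-O(1/n)$ we have $|X|\ge n^{-5/2}$ at all of them. Since $|X(z)|\le C\sqrt n\,e^{n|\operatorname{Im}z|}$, Jensen's formula gives (X1).

For (X2), take a grid of spacing $2L/n$ in the middle half of $E_0$. By \eqref{eq:cov}, the covariance matrix of $(X,X'/n)$ there tends to $\operatorname{diag}(1/4,1/12)$. Take a smooth minorant of the indicator of $(0,1/L)\times(-2,-1)$, with derivatives up to order three $\prec1$ and Gaussian expectation at least $c/L$. Lindeberg replacement changes its expectation by $\prec n^{-1/2}$. By \eqref{eq:conc} and \eqref{eq:smooth}, the vector $(X,X'/n)$ lies in this rectangle at $\succ n$ grid points, except with probability $e^{-\sqrt n}$. Also $\|X''\|_\infty\le n^2\log n$ with probability $1-O(n^{-2})$. Each of these grid points then has a zero within $2/(Ln)$, and $X'\le-n/2$ within $1/(2n\log n)$ of the point. These zeros form $\Theta_0$.
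\end{proof}

\section{Bounding the characteristic function}\label{sec:char}

In this section we prove Lemma \ref{lem:high}. Regular $J$ and $X$ are fixed. We choose parameters according to the size of $t$:
\begin{align*}
&\text{Case I, }n^{-1/2+\gamma}\le|t|\le n^{-0.002}:&&\eta=\eta_*=\max(n^{-0.499},n^{\gamma-1}t^{-2}),\quad K=n\eta^2;\\
&\text{Case II, }n^{-0.002}<|t|\le\pi/2:&&\eta=n^{-0.499},\quad\eta_*=n^{-0.51},\quad K=n^{0.48}.
\end{align*}
Put $g=t^2n\eta_*$. In both cases $\eta_*\le\eta\le n^{-\gamma}$ and $n^{0.002}\le K\le n^{1-2\gamma}$. In Case I, $n^\gamma\le g\le n^{0.497}$ and $g\eta\le1$. In Case II, $n^{0.486}\le g\le3n^{0.49}$.

Let $\ell_0=\lceil2/\gamma\rceil$. Choose $\ell_0$ disjoint {\it blocks} of $\lfloor n\eta^2\rfloor$ indices in $J\cap[1,n/4)$, and let $V$ be $\tY$ with these indices deleted. By \eqref{eq:cov}, $\Var V_\theta=1/4+o(1)$ on $I$.

We use the following consequence of repeated Cauchy--Schwarz \cite{BNS}. Let $z_1,\dots,z_\ell$ be independent, and let $\Phi_p$ be a function of modulus at most one that does not depend on $z_p$. For every bounded $\Phi$,
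\begin{equation}\label{eq:box}
\Bigl|\E\,\Phi\prod_{p=1}^\ell\Phi_p\Bigr|^{2^\ell}\le\E\prod_{\nu\in\{0,1\}^\ell}\mathcal C^{|\nu|}\Phi(z_1^{\nu_1},\dots,z_\ell^{\nu_\ell}).
\end{equation}
Here $z_p^0,z_p^1$ are independent copies of $z_p$, and $\mathcal C$ is complex conjugation. By Jensen's inequality, all functions may also depend on further variables that are averaged without being duplicated.

Applied to $e^{it\tS}$, this produces {\it difference sums}
\[
Z(y)=\sum_\theta\psi_\theta(y_\theta),\qquad
\psi_\theta(y)=\epsilon_\theta\sum_{\nu\in\{0,1\}^\ell}(-1)^{|\nu|}\sgn\Bigl(y+c_\theta+\sum_p\nu_p\alpha_p(\theta)\Bigr),
\]
where $\theta$ ranges over a subset of $\Theta_X$. We call the $\alpha_p(\theta)$ the {\it increments}, and the points $-c_\theta-\sum_p\nu_p\alpha_p(\theta)$ the {\it thresholds} at $\theta$. We say that $Z$ is {\it admissible} if $\ell_0\le\ell=O(1)$ and $|\alpha_p(\theta)|\le2L\eta$ for all $\theta$ and all $p\le\ell_0$. It is {\it thin} if, in addition, $\sum_\theta|\alpha_\ell(\theta)|\prec n\eta_*$.

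\begin{lemma}\label{lem:approx}
For admissible $Z$ there is a function $F$ with
\[
\sup_y\E\bigl|e^{itZ(V+y)}-F(V+y)\bigr|\le e^{-g/L}.
\]
Its degree is $\prec g$ in Case I and $\prec n^{0.732}$ in Case II. If $Z$ is thin, the degree in Case II can be taken $\prec n^{0.495}$.
\end{lemma}

\begin{proof}
Pairing the terms along the coordinate $p$ writes $\psi_\theta$, almost everywhere, as a sum of $O(1)$ indicators of intervals of length $|\alpha_p(\theta)|$, with coefficients $\pm2\epsilon_\theta$. All estimates below are unaffected by the translation $y$.

{\it Case I.} The function $\psi_\theta^{[a]}$ is a sum of $O(1)$ differences of order $\ell_0$ of $\sgn^{[a]}$. Hence $\psi_\theta^{[a]}=O((L\eta/a)^{\ell_0})=O(1/n)$ for the values of $a$ in Lemma \ref{lem:mom}. That lemma gives $\|tZ\|_p\prec\sqrt{pg}+|t|p$. For an even $p$ close to $L^Cg$, with $C$ large, this is at most $p/e^2$. The Taylor polynomial $F=\sum_{j<p}(itZ)^j/j!$ then has mean error at most $\|tZ\|_p^p/p!\le e^{-p}$.

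{\it Case II.} Write $Z=2(W_+-W_-)$, where $W_\pm$ are sums of the indicators above, and put $W=W_++W_-$. For integers $1\le H_0\le H_1/4$ with $H_1\le n$, there is a polynomial $P$ of degree $D=O(\sqrt{H_0H_1}\log n)$ such that
\[
P(j)=e^{2itj}\quad(0\le j\le H_0),\qquad|P(j)|\le1\quad(0\le j\le H_1)
\]
for integer $j$. To construct it, let $T$ be the Chebyshev polynomial of the interval $[2H_0,H_1]$ of degree $\lceil5\sqrt{H_0H_1}\log n\rceil$. Then $|T|\le1$ on that interval and $|T|\ge n^{5H_0}/2$ on $[0,H_0]$. Multiply $T$ by the Lagrange polynomial with values $e^{2itj}/T(j)$ for $0\le j\le H_0$ and $0$ for $H_0<j\le2H_0$. The Lagrange basis is bounded by $n^{2H_0}$ on $[0,n]$, so the product has the stated properties.

Take $F=P(W_+)\overline{P(W_-)}$. In our applications $D\le H_1$, so the coefficient of $\binom{W_\pm}{j}$ in Newton's expansion of $P(W_\pm)$ is at most $2^j$ in modulus. Thus $F$ has degree $O(D)$ and $|F|\le n^{O(D)}$. The mean error is at most
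\begin{equation}\label{eq:err}
2\,\P(W>H_0)+n^{O(D)}\P(W>H_1).
\end{equation}

For general $Z$, pair along $p=1$, and take $H_0\approx n^{0.502}$ and $H_1\approx n^{0.962}$. Lemma \ref{lem:mom} gives $\|W\|_p\prec n^{0.501}$ for $p\le n^{0.498}$, so $\P(W>H_0)\le\exp(-n^{0.497})$. For the second probability, majorize each indicator by a smooth bump of width $O(n^{-0.04})$. The resulting sum has mean $\prec n^{0.96}$, by the Berry--Esseen theorem on $I$ and by (X1) outside $I$. Conditionally on the blurring, \eqref{eq:smooth} applies with $\Lambda\prec n^{0.58}$. Therefore $\P(W>H_1)\le\exp(-n^{0.76})$, while $D\prec n^{0.732}$.

For thin $Z$, pair along $p=\ell$, and take $H_0\approx n^{0.492}$ and $H_1\approx n^{0.498}$. Now $\|W\|_p\prec n^{0.49}+p$. The two probabilities are at most $\exp(-n^{0.49})$ and $\exp(-n^{0.497})$, while $D\prec n^{0.495}$. In both situations, \eqref{eq:err} is at most $e^{-g/L}$.
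\end{proof}

The next lemma is the source of cancellation.

\begin{lemma}\label{lem:arc}
Let $Z$ be a thin difference sum over $\Theta_X\cap E$. Suppose that, for at least half of the points of $\Theta_0$, all increments have modulus $\succ\eta_*$ and all thresholds lie in $[-2,2]$. Then $|\E e^{itZ(V)}|\le\exp(-L^{-C}g)$.
\end{lemma}

\begin{proof}
At each point $\varphi$ described in the hypothesis, let $y_\varphi$ be the largest threshold. It comes from a unique $\nu$. So $\psi_\varphi$ jumps there by $\pm2$, and it has no other jump within a distance $\eta'=L^{-C}\eta_*$.

Use the cell noise with centers $\Theta_0$. Put $\omega=\eta_*^{1/20}$ and let $\omega a_0\le a\le a_0$, so that $a\ge n^{-0.026}$. Call such a $\varphi$ {\it ready} if $|V_\varphi-y_\varphi|\le a$. Apply the Berry--Esseen theorem and \eqref{eq:smooth} to smooth minorants of these events. This shows that $\succ na$ points are ready, except with probability $O(\exp(-L^{-C}na^6))\le e^{-\sqrt n}$.

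Condition on $V$. The expectation of $e^{itZ(V+a\Gamma)}$ is then a product over the cells, up to a factor of modulus one. In a ready cell, the center crosses $y_\varphi$ when $\zeta'_\varphi$ passes a value $z_0\in[-1,1]$. Put $h=\eta'/a\le n^{-\gamma/2}$.

Consider another zero in this cell, with coordinate $u$, so that $|u|\ge1/L$. If $\Psi(u)=0$, the noise does not move it. Otherwise it crosses any given threshold at $\zeta'_\varphi=\mathrm{const}-u\zeta''_\varphi$. This value lies within $h$ of $z_0$ with probability $O(Lh)$. The cell contains $\prec1$ thresholds. Hence, with probability at least $1/2$ in $\zeta''_\varphi$, the contribution of the cell to $Z$ is constant for $\zeta'_\varphi\in(z_0-h,z_0)$ and for $\zeta'_\varphi\in(z_0,z_0+h)$, and the two constants differ by $2$.

Each of these intervals has Gaussian measure at least $ch$, and $|1+e^{2it}|=2\cos t$. So the factor of a ready cell has modulus at most $1-cht^2$. Multiplying over the ready cells gives
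\[
|\E e^{itZ(V+a\Gamma)}|\le\exp(-L^{-C}g).
\]
The same bound holds for the function $F$ of Lemma \ref{lem:approx}. Its degree $D$ satisfies $D\le n^{0.499}$ and $D\omega\prec gn^{-\gamma/20}$ in both cases. Lemma \ref{lem:transfer}, followed by Lemma \ref{lem:approx} at $y=0$, completes the proof.
\end{proof}

We also need to know that random increments are seldom small.

\begin{lemma}\label{lem:incr}
Let $A\subset[1,n]$ consist of $K'\ge n^{0.001}$ integers, let $w_j\in\{1,2\}$, and let $b_j$ be independent uniform signs. Except with probability $\exp(-L^{-C}K')$, we have $|\sum_{j\in A}w_jb_j\sin j\theta|\ge\sqrt{K'}/L$ for all but $o(|\Theta_0|)$ points $\theta\in\Theta_0$.
\end{lemma}

\begin{proof}
By \eqref{eq:sieve} applied to $\sum_Ae^{2ij\theta}$, we have $\sum_A\sin^2j\theta\ge K'/4$ at all but $\prec n/K'$ points of $\Theta_0$. Divide the random sums by $\sqrt{K'}$, apply a smooth majorant of $\one_{[-1/L,1/L]}$ supported in $[-2/L,2/L]$, and sum over $\Theta_0$. By the Berry--Esseen theorem the mean is $o(|\Theta_0|)$. By \eqref{eq:sieve}, inequality \eqref{eq:conc} applies with $\Lambda\prec n/\sqrt{K'}$. Take $u=|\Theta_0|/L$.
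\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:high}]
{\it Step 1: reduction to low degree.} Apply \eqref{eq:box} to $\Phi=\iota e^{it\tS}$, duplicating the signs in the $\ell_0$ blocks. Once both copies of each block are fixed, the remaining expectation has the form
\[
\E\,\Xi(V),\qquad\Xi(y)=\iota'(y)e^{itZ(y)} .
\]
Here $Z$ is a difference sum of order $\ell_0$. The factor $\iota'$ is either $1$ or the indicator of a short interval in one exceptional coordinate.

By Hoeffding's inequality and Lemma \ref{lem:incr}, we may assume that each copy of each block contributes at most $L\eta$ at every zero, and that all increments have modulus $\succ\eta$ at all but $o(|\Theta_0|)$ points of $\Theta_0$. The excluded copies have probability smaller than any power of $n$. It suffices to show that $\E\,\Xi(V)$ is also smaller than any power of $n$. Let $F$ be $\iota'$ times the approximation in Lemma \ref{lem:approx}. It has degree $D\prec g$ in Case I and $D\prec n^{0.732}$ in Case II.

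\smallskip
{\it Step 2: the integer noise.} Take the filters $\Delta_1,\dots,\Delta_d$ of Lemma \ref{lem:int}(b). Add $\Delta_{d+1}=\Delta^{(b)}$ from part (a), with $2^{-b}\sqrt{K/n}$ within a factor two of $\eta_*$. Assign each $\theta\in\Theta_X\setminus E$ to one index $p\le d$ with $\theta\in O_p$. Put $\Delta_p^*(\theta)=0$ if $\theta$ is assigned to $p$, and $\Delta_p^*(\theta)=\Delta_p(\theta)$ otherwise.

Let $b_{p,j}$ be independent, equal to $1$ and to $-1$ with probability $\lambda/2$ each, and equal to $0$ otherwise. Define
\[
U_\theta=\frac2{\sqrt n}\sum_{p=1}^{d+1}\Delta^*_p(\theta)\sum_{n/3\le j\le2n/3}b_{p,j}\sin j\theta .
\]
For $D$-sparse $\tau$,
\[
\E e^{i\langle\tau,U\rangle}=\prod_{p,j}(1-2\lambda\sin^2f_{p,j}),\qquad f_{p,j}=(\Delta_p*f)_j+O(n^{-10}),
\]
where $\Delta_p*f$ is the convolution of $f$ with the coefficients of $\Delta_p$. These coefficients are integers and $|\Delta_p|_1\prec1$, so $\sum_{p,j}\sin^2f_{p,j}\prec\En(\tau)+1$. By \eqref{eq:chi}, the polynomial
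\[
h(\lambda)=\int\chi(\tau)\prod_{p,j}(1-2\lambda\sin^2f_{p,j})\,d\mu_F(\tau)
\]
is bounded by $n^{CD}$ for complex $|\lambda|\le R$, where $R=L^{-C_1}$ and $C_1$ is any sufficiently large constant independent of $\delta$. By \eqref{eq:rep} and Lemma \ref{lem:approx},
\begin{equation}\label{eq:h}
h(\lambda)=\E\,\Xi(V+U)+O(e^{-g/L})\qquad(0\le\lambda\le R).
\end{equation}

\smallskip
{\it Step 3: cancellation at positive intensity.} Let $4K/n\le\lambda\le R$. Choose a set $A$ of $\lceil K/\lambda\rceil$ integers in $[n/3,2n/3]$, and put $z_p=(b_{p,j})_{j\in A}$. The function $\Xi(V+U)$ is a product over $\Theta_X$ of factors of modulus at most one. The factors assigned to $p$ do not depend on $z_p$. Exceptional points lie outside $E$, so $\iota'$ is part of an assigned factor. Inequality \eqref{eq:box} therefore removes everything outside $E$:
\[
|\E\,\Xi(V+U)|^{2^{d+1}}\le\E_b\bigl|\E_Ve^{itZ'(V)}\bigr|.
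\]
Here $\E_b$ averages over all noise variables and their copies, and $Z'$ is an admissible difference sum over $\Theta_X\cap E$. Its new increments are
\[
\alpha_{\ell_0+p}(\theta)=\frac{2\Delta_p(\theta)}{\sqrt n}\sum_{j\in A}(b^1_{p,j}-b^0_{p,j})\sin j\theta,\qquad1\le p\le d+1 .
\]

We check the hypotheses of Lemma \ref{lem:arc}. Except with probability $O(e^{-cK})$, each of these sums has between $cK$ and $O(K)$ nonzero terms, and only $O(Rn)$ of all the noise variables and their copies are nonzero. Then \eqref{eq:sieve} gives $\sum_\theta\alpha_{\ell_0+d+1}(\theta)^2\prec n\eta_*^2$, so $Z'$ is thin.

It also shows that the contributions of the noise to the thresholds have a sum of squares over $\Theta_0$ that is at most $L^CRn$, with $C$ independent of $C_1$. We take $C_1$ so large that this is $o(|\Theta_0|)$. All thresholds then lie in $[-2,2]$ at all but $o(|\Theta_0|)$ points of $\Theta_0$.

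Finally, condition on the moduli of the differences $b^1_{p,j}-b^0_{p,j}$ and apply Lemma \ref{lem:incr}. By the lower bounds for the filters on $E_0$, all increments have modulus $\succ\eta_*$ at all but $o(|\Theta_0|)$ points, except with probability $\exp(-L^{-C}K)$. Lemma \ref{lem:arc} and \eqref{eq:h} now give
\[
|h(\lambda)|\le\exp\bigl(-L^{-C}\min(g,K)\bigr)\qquad(4K/n\le\lambda\le R).
\]
The number $d$ depends on $\delta$, but it has entered only through constant factors. It does not affect the exponent $C$.

\smallskip
{\it Step 4: removal of the noise.} Apply Lemma \ref{lem:two} with $\omega^2=4K/(Rn)$. This gives
\[
\log|h(0)|\le-L^{-C}\min(g,K)+L^CD\sqrt{K/n}.
\]
In Case I, $\min(g,K)\ge n^\gamma$ and $D\sqrt{K/n}\prec g\eta\le1$. In Case II, $\min(g,K)=n^{0.48}$ and $D\sqrt{K/n}\prec n^{0.472}$. Thus $|h(0)|\le\exp(-n^{\gamma/2})$, and \eqref{eq:h} at $\lambda=0$ completes the proof.
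\end{proof}

\section{Gaussian approximation}\label{sec:gauss}

Here we prove Lemma \ref{lem:low}. A regular $J$ is fixed, and $\tO(\cdot)$ allows a factor $n^{C\beta}$ with $C$ absolute. We freely assume that $\|X'\|_\infty,\|Y'\|_\infty\le Ln$ when conditioning on one of these functions. The complementary events have probability smaller than any power of $n$, and all quantities below are polynomially bounded.

\begin{proof}[Proof of Lemma \ref{lem:low}]
{\it Step 1: smoothing.} For a spread set $\Theta$, weights $|c_\theta|\le1$ and $n^{-1/2}\le b\le1$,
\begin{equation}\label{eq:rough}
\E\Bigl|\sum_{\theta\in\Theta}c_\theta\bigl(\sgn\tY_\theta-\sgn^{[b]}(Y(\theta))\bigr)\Bigr|\prec\sqrt{nb}.
\end{equation}
Indeed, apply Lemma \ref{lem:mom} with $p=2$ and $\psi_\theta=c_\theta(\sgn-\sgn^{[b]})$. The functions $\psi_\theta^{[a]}$ are odd, and their first two derivatives are $\prec b$. Since $Y_0=O(n^{-1/2})$, the sums defining $\mathcal M$ have mean $\prec b\sqrt n$. By \eqref{eq:smooth} their fluctuations obey the same bound. The blurring inside the smooth functions is negligible.

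By \eqref{eq:ball}, estimate \eqref{eq:rough} also holds with $\sgn Y(\theta)$ in place of $\sgn\tY_\theta$. It holds for $X$ as well.

Put $A=\sgn^{[n^{-3\beta}]}$ and $B=\sgn^{[n^{-\beta}]}$. For regular $X$, \eqref{eq:rough} replaces $\tS$ by
\[
\sum_{\theta\in\Theta_X}\epsilon_\theta B(Y(\theta))=\frac12\int_0^\pi\sgn X\,dB(Y).
\]
There are no boundary terms, since $Y(0)=Y(\pi)=0$. Now condition on $Y$, write the integral as an average of sums over translates of the grid $(\pi/n)\Z$, and use \eqref{eq:rough} for $X$ with weights $\prec n^\beta$. We obtain
\begin{equation}\label{eq:F}
\E\bigl[\one_{\{X\text{ regular}\}}|\tS-F|\bigr]\prec n^{1/2-5\gamma},\qquad
F=\frac12\int_0^\pi A(X)\,dB(Y)=-\frac12\int_0^\pi B(Y)\,dA(X).
\end{equation}

\smallskip
{\it Step 2: derivatives.} Given $X$, regard $F$ as a function of $x=(x_j)_{j\in J}$. It equals $n\int_0^\pi c(\theta)B(Y(\theta))\,d\theta$ with $c=\tO(1)$. Bessel's inequality gives, uniformly on the solid cube and for $l\le2$,
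\begin{equation}\label{eq:der}
\|\nabla^2F\|=\tO(1),\qquad|\nabla\partial_j^lF|=\tO(n^{(1-l)/2}),\qquad\partial_i^2\partial_j^lF=\tO(n^{-l/2}).
\end{equation}
By \eqref{eq:conc}, $\partial_j^lF$ is within $\tO(n^{(1-l)/2})$ of its conditional mean in $L^3$. That mean is
\[
\tfrac12n^{-l/2}\int_0^\pi A(X)\,\phi_l'\,d\theta,\qquad\phi_l(\theta)=\sin^l(j\theta)\,\E B^{(l)}(Y(\theta)).
\]
We have $\phi_l'=\tO(n)$, and $\phi_0'=\tO(\sqrt n)$ because $B$ is odd. For a deterministic $\phi$, the oddness of $A$ and \eqref{eq:conc} show that $\|\int A(X)\phi\,d\theta\|_3=\tO(n^{-1/2})\|\phi\|_\infty$. Therefore
\[
\|\E[F\mid X]\|_3=\tO(1),\qquad\|\partial_jF\|_3=\tO(1),\qquad\|\partial_j^2F\|_3=\tO(n^{-1/2}).
\]
In particular, the discrete derivative $D_jF=(F|_{x_j=1}-F|_{x_j=-1})/2$ satisfies $\|D_jF-\partial_jF\|_3=\tO(n^{-1/2})$.

\smallskip
{\it Step 3: conditional normality.} We follow the approach of \cite{Ch,NPR}. Let $x^u$ be a copy of $x$ with coordinatewise correlation $u$. The Walsh expansion gives, for any function $H$ of $x$,
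\[
\Cov(F,H\mid X)=\int_0^1\sum_j\E[D_jH(x)D_jF(x^u)\mid X]\,du .
\]
Put $\mathcal T_u=\sum_jD_jF(x)D_jF(x^u)$, so that $v_X:=\Var(F\mid X)=\int_0^1\E[\mathcal T_u\mid X]\,du$.

By Step 2, $\mathcal T_u$ is within $\tO(\sqrt n)$ of $\langle\nabla F(x),\nabla F(x^u)\rangle$ in $L^1$. By \eqref{eq:der}, this scalar product has gradient $\tO(\sqrt n)$, and its second derivatives within each pair $(x_j,x_j^u)$ are $\tO(1)$. The Efron--Stein inequality gives $\E|\mathcal T_u-\E[\mathcal T_u\mid X]|=\tO(\sqrt n)$.

Take $H=\exp(it(F-\E[F\mid X]))$, so that $D_jH=itHD_jF+O(t^2(D_jF)^2)$. Then $\phi_X(t)=\E[H\mid X]$ satisfies
\[
\E|\phi_X'(t)+tv_X\phi_X(t)|=\tO(|t|\sqrt n+t^2n).
\]
Solving this differential inequality gives
\begin{equation}\label{eq:clt}
\E\bigl|\E[e^{itF}\mid X]-e^{-v_Xt^2/2}\bigr|=\tO(n^{-1/2})\qquad(|t|\le n^{-1/2+\gamma}).
\end{equation}

Next, $v_X=\frac14\langle A(X),\mathcal KA(X)\rangle$, where $\mathcal K$ is the covariance operator of $(B\circ Y)'$ on $L^2(0,\pi)$. The inequalities of Efron--Stein and Bessel give $\Var\int\phi\,B'(Y)Y'\,d\theta=\tO(n)\|\phi\|_2^2$, so $\|\mathcal K\|=\tO(n)$. As a function of $(x_j)_{j\in J'}$, the quantity $v_X$ thus has gradient $\tO(\sqrt n)$ and pure second derivatives $\tO(1)$. With $v=\E v_X$, we get $\E|v_X-v|=\tO(\sqrt n)$. Together with \eqref{eq:F} and \eqref{eq:clt}, this proves the inequality in the lemma if $\beta$ is small enough.

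\smallskip
{\it Step 4: the variance.} Let $R_X(\theta,\theta')=\E[A(X(\theta))A(X(\theta'))]$, and define $R_Y$ likewise with $B$ and $Y$. Multiplying the two expressions for $F$ in \eqref{eq:F} gives
\[
v=-\frac14\iint_{[0,\pi]^2}\partial_{\theta'}R_X\,\partial_\theta R_Y\,d\theta\,d\theta'+\tO(1).
\]
The quantity $n^{-1}\partial_\theta R_Y$ is the expectation of an even smooth function of $(Y(\theta),Y'(\theta)/n,Y(\theta'))$. Deleting $Y_0$ changes it by $\tO(1/n)$. So does Lindeberg replacement of the signs by Gaussians, since three moments agree. The same holds for $X$. After these replacements,
\[
R_Y=\frac2\pi\arcsin\rho_Y,\qquad
\rho_Y(\theta,\theta')=\frac{K_Y(\theta,\theta')}{\sqrt{(K_Y(\theta,\theta)+n^{-2\beta})(K_Y(\theta',\theta')+n^{-2\beta})}},
\]
and similarly for $X$ with $n^{-6\beta}$. By Parseval's identity, the first derivatives of these Gaussian kernels have $L^2$ norm $\tO(\sqrt n)$ in either variable, uniformly in the other. Hence the replacements change the integral by $\tO(\sqrt n)$, and restricting it to $I^2$ changes it by $\tO(n^{1/4})$. Thus
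\begin{equation}\label{eq:var}
v=-\frac1{\pi^2}\iint_{I^2}\frac{\partial_{\theta'}\rho_X\,\partial_\theta\rho_Y}{\sqrt{(1-\rho_X^2)(1-\rho_Y^2)}}\,d\theta\,d\theta'+o(n).
\end{equation}

By \eqref{eq:cov}, the two derivatives in the numerator are within $o(\sqrt n)$ of $4\partial_{\theta'}K_X$ and $4\partial_\theta K_Y$ in $L^2(I^2)$. The latter functions have norm $O(\sqrt n)$, and they are orthogonal on $[0,\pi]^2$ because $J\cap J'=\varnothing$. So the numerator alone integrates to $o(n)$, and we may subtract $1$ from the reciprocal square root in \eqref{eq:var}.

Put $u=n(\theta-\theta')$. After the subtraction, the region $|u|\ge M$ contributes $O(n/M^2)+o(n)$, by \eqref{eq:cov} and Cauchy--Schwarz. Each $\rho$ is the scalar product of two unit vectors moving with speed $O(n)$, so $|\partial\rho|=O(n\sqrt{1-\rho^2})$. Hence the region $|u|\le1/M$ contributes $O(n/M)$. On the remaining region we use \eqref{eq:cov}. Letting $M\to\infty$ after $n\to\infty$ gives
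\[
v=\frac n\pi\int_\R\varrho'(u)^2\Bigl(\frac1{1-\varrho(u)^2}-1\Bigr)du+o(n)=(v_*+o(1))m .\qedhere
\]
\end{proof}

\end{document}
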